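# An $N^{O(k)}$-Time Approximation Scheme for the $k$-Disjoint Restricted Shortest Paths Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a directed graph with $N$ vertices and edges in total, whose edges carry nonnegative rational costs and delays. The $k$-disjoint restricted shortest paths ($k$RSP) problem asks for $k$ edge-disjoint $st$-paths of least total cost among those of total delay at most $D$. Guo obtained the bifactor ratio $(2,2)$ by LP rounding. Recently Zhao, Tao and Xiao gave a fully polynomial time approximation scheme for every fixed $k$, whose running time contains the factor $N^{O(k^4)}$.

We make this exponent linear in $k$. Our deterministic algorithm obeys the delay bound exactly and has cost at most $1+\epsilon$ times the optimum. It runs in $N^{O(k)}\epsilon^{-2}L^{O(1)}$ time, where $L$ is the input length. For integral delays we compute an optimal solution in $N^{O(k)}(D+1)^2L^{O(1)}$ time. These bounds are polynomial in $N$ only for fixed $k$. Up to the constant in the exponent, they match those of the classical dynamic program for acyclic graphs. The main step shows that, at every scale, an optimal solution can be swept by windows that each contain only $O(k)$ units of one of the two criteria.

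**Keywords:** restricted shortest path, disjoint paths, approximation scheme, flow theory, dynamic programming.

## 1 Introduction

We study the following problem.

**Definition 1** ($k$RSP). *We are given a directed graph $G=(V,E)$, distinct vertices $s,t$, a positive integer $k$, costs $c:E\to\mathbb Q_{\ge0}$, delays $d:E\to\mathbb Q_{\ge0}$ and a bound $D\in\mathbb Q_{\ge0}$. The task is to find edge-disjoint $st$-paths $P_1,\dots,P_k$ that minimize $\sum_j c(P_j)$ subject to $\sum_j d(P_j)\le D$.*

The problem models routing that must both survive link failures and meet a quality-of-service requirement. A *bifactor $(\alpha,\beta)$-approximation* returns $k$ edge-disjoint $st$-paths of total delay at most $\alpha D$ and total cost at most $\beta\cdot\mathrm{OPT}$, where OPT is the optimal cost. Its output is guaranteed to be feasible only when $\alpha=1$.

We write $n=|V|$, $m=|E|$ and $N=n+m$. The encoding length of the input, including $\epsilon$ when it is given, is $L$.

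### 1.1 Related Work

For $k=1$ the problem is NP-hard [5] and has a fully polynomial time approximation scheme (FPTAS) [9,10]. Orda and Sprintson [12] gave bifactor approximations for $k=2$.

For arbitrary $k$, Guo [7] rounded a basic solution of the flow LP to obtain the ratio $(2,2)$. He refined it to $(\alpha,2-\alpha)$, where $\alpha\in[0,2]$ depends on the instance. Guo, Liao, Shen and Li [8] reached $(1+\epsilon,2+\epsilon)$ in polynomial time and $(1,2)$ in pseudo-polynomial time.

Unit-capacity flows reduce to bipartite perfect matchings. A randomized $(1+\epsilon,1+\epsilon)$-approximation for arbitrary $k$ therefore follows from exact matching [11] and the method of Papadimitriou and Yannakakis [13]; see [6]. Du [3] has announced a deterministic algorithm for bipartite exact matching. This approach rounds both criteria, so it may violate the delay bound.

On acyclic graphs, the pebbling technique of Fortune, Hopcroft and Wyllie [4] gives a dynamic program with $N^{O(k)}$ positions, and hence an FPTAS for fixed $k$. It depends on a topological order. For general digraphs, the first FPTAS for fixed $k\ge2$ is due to Zhao, Tao and Xiao [14], as an application of a more general network design theorem. It rests on an exact algorithm that takes $N^{O(k^4)}(D+1)^2L^{O(1)}$ time for integral delays [14, Corollary 10]. This is the closest earlier work and, to our knowledge, the best previous bound.

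### 1.2 Our Technique and Results

We give deterministic $(1,1+\epsilon)$- and $(1+\epsilon,1)$-approximations for $k$RSP on general digraphs, each with running time
$$N^{O(k)}\,\epsilon^{-2}\,L^{O(1)}$$
(Theorem 10). The hidden constants are absolute. Both algorithms come from an exact pseudo-polynomial algorithm that handles any fixed number of budgets (Theorem 3). Compared with [14], the exponent falls from $O(k^4)$ to $O(k)$. Unlike the algorithms of [7,8], ours are not polynomial when $k$ is part of the input.

We take several ideas from [14]:

- a table that keeps one candidate for each region, flow balance and resource usage, with ties broken by perturbation;
- merging normalized criteria into a single length;
- measuring a potential by its total excess over the edge lengths;
- obtaining separating sets from minimum-cost flows with few guessed vertices. Our Lemma 8 is a version of this step.

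In [14] the optimum is split recursively into disjoint parts. Each separator comes from a family of size $N^{O(k^2)}$, and a part is described by $O(k^2)$ separators. Two new ingredients avoid these losses.

The first is a sweep lemma (Lemma 7). For any choice of units, the *whole* optimum can be swept by windows that each contain $O(k)$ units of some one criterion. We halve the unit of that criterion and repeat.

The second is to let subproblems overlap. The optimum is unique, so solutions of overlapping subproblems agree and can be united. A small region can therefore be described without reference to the larger regions that use it. A constant number of separators per region then suffices, each from a family of size $N^{O(k)}L^{O(1)}$.

Section 2 presents the exact algorithm and Section 3 proves its key lemma. Section 4 derives the approximation schemes, and Section 5 concludes.

## 2 An Exact Algorithm for Integral Budgets

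For $X\subseteq E$, let $\operatorname{div}X\in\mathbb Z^V$ give the out-degree minus the in-degree of each vertex in $X$. Call $X$ a *$k$-flow* if $\operatorname{div}X$ is $k$ at $s$, $-k$ at $t$ and zero elsewhere. A union of $k$ edge-disjoint $st$-paths is a $k$-flow, and every $k$-flow contains $k$ edge-disjoint simple $st$-paths. The only outside facts we need are flow decomposition and the polynomial solvability of minimum-cost flow [1].

Fix a constant $q\ge2$; the $k$RSP problem needs only $q=2$. We are given $a_1,\dots,a_q:E\to\mathbb Z_{\ge0}$ and budgets $B_2,\dots,B_q\in\mathbb Z_{\ge0}$, and we consider
$$\min\{a_1(X): X\text{ is a }k\text{-flow and }a_i(X)\le B_i\text{ for }i=2,\dots,q\}.\tag{1}$$
We may assume $m\ge k$, since otherwise there is no $k$-flow.

**Normalization.** Number the edges $e_1,\dots,e_m$ and replace $a_1(e_j)$ by $2^{m+1}a_1(e_j)+2^j$. For $i\ge2$, replace $a_i(e)$ by $(m+1)a_i(e)+1$ and $B_i$ by $(m+1)B_i+m$. The feasible sets are unchanged, a new optimum is also an old optimum, and each $B_i+1$ grows by the factor $m+1$. From now on all $a_i(e)\ge1$, and distinct edge sets have distinct values of $a_1$.

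If (1) is feasible, let $F$ be its unique optimum. As $a_1$ is positive, $F$ is the union of $k$ edge-disjoint simple $st$-paths $P_1,\dots,P_k$. Moreover,
$$\text{every }k\text{-flow }X\text{ has }a_i(X)\ge a_i(F)\text{ for some }i,\tag{2}$$
because otherwise $X$ would be feasible and better than $F$.

**Scales.** Let $h$ be the least integer with $2^h\ge\max_i a_i(E)$. A *scale* is a vector $\Delta\in\{1,2,4,\dots,2^h\}^q$. It defines the positive lengths
$$\ell_\Delta(e)=\sum_{i=1}^q a_i(e)/\Delta_i .$$
We also put
$$\rho=728q^3k,\qquad K=36q\rho .$$
Both numbers are $O(k)$. We have not tried to optimize constants.

**Balls and regions.** Given $\varphi\subseteq E$ and nonnegative edge lengths, the *residual graph* $G_\varphi$ is obtained by reversing the edges of $\varphi$ and giving the reversed edges length zero. The other edges keep their lengths.

For each scale $\Delta$ and each $b\in\mathbb Z^V$ with $\|b\|_1\le K$, fix an edge set $\varphi(\Delta,b)$ of least $\ell_\Delta$-length with divergence $b$, if one exists. This is a minimum-cost flow computation. A *ball* is a set
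$$\{v\in V:\operatorname{dist}(S,v)\le\theta\},\qquad S\subseteq V,\quad |S|\le K,\quad \theta\ge0,$$
where distances are taken in some $G_{\varphi(\Delta,b)}$ with lengths $\ell_\Delta$. The sets obtained in the same way from the reverse of $G$ are also called balls. The choice $S=\emptyset$ gives the empty ball.

A *region* is an intersection of at most $4q$ sets, each a ball or the complement of a ball. For given $\Delta$, $b$ and $S$, varying $\theta$ produces at most $n+1$ sets. So all regions can be listed in $N^{O(k)}L^{O(1)}$ time.

**The table.** For a region $R$ and $X\subseteq E$, let $X_R$ be the set of edges of $X$ with tail in $R$. The table has one slot for each key
$$(R,b,\beta_2,\dots,\beta_q),\qquad R\text{ a region},\quad \|b\|_1\le K,\quad \beta_i\in\{0,\dots,B_i\}.$$
To *offer* a set $X$ means to do the following for every region $R$. If $(R,\operatorname{div}X_R,a_2(X_R),\dots,a_q(X_R))$ is a key, and its slot is empty or holds a set of larger $a_1$-value, store $X_R$ there.

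---

**Algorithm 1.** An exact algorithm for problem (1).

**Input:** A normalized instance of (1).
**Output:** An optimal $k$-flow, or "infeasible".

1. List all regions and create the empty table.
2. Offer every set of at most $K$ edges.
3. **Repeat** for $q^2h(m+2)$ rounds: for every pair $X,X'$ of sets stored at the start of the round, possibly equal, offer $X\cup X'$.
4. Return a stored $k$-flow of least $a_1$-value. If there is none, return "infeasible".

---

The correctness of the algorithm rests on the next lemma, which is proved in Section 3.

**Lemma 2.** *If (1) is feasible, then $F$ is in the table after Step 3.*

Every stored set respects the budgets. By Lemma 2, the algorithm therefore returns $F$ on feasible instances and "infeasible" on the others.

There are at most $(2n+1)^K$ vectors $b$, so the number of keys is $N^{O(k)}L^{O(1)}\prod_i(B_i+1)$. Step 2 makes at most $(m+1)^K$ offers, and each round makes at most one offer per pair of keys. An offer takes $N^{O(k)}L^{O(1)}$ time, and $h=L^{O(1)}$. This gives the following theorem.

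**Theorem 3.** *For every fixed $q\ge2$, problem (1) can be solved deterministically in time $N^{O(k)}L^{O(1)}\prod_{i=2}^q(B_i+1)^2$. The hidden constants depend only on $q$.*

## 3 Proof of Lemma 2

We first show how table entries combine. Next we construct sweeps of $F$ and approximate their cuts by balls. Finally we assemble $F$ by induction from fine scales to coarse ones. The sweeps depend on $F$ and are used only in the analysis.

Call a region $R$ *narrow* if $\|\operatorname{div}F_R\|_1\le K$. A narrow region is *solved* if $F_R$ is stored under the key $(R,\operatorname{div}F_R,a_2(F_R),\dots,a_q(F_R))$. A set $A\subseteq V$ is *covered* if $A\cap V(F)$ is contained in a solved region. The empty region is solved in Step 2. It suffices to show that $V(F)$ becomes covered, since $F_R=F$ whenever $V(F)\subseteq R$.

**Lemma 4.** *Let $R$ be a narrow region.*

(a) *Once a set $X$ with $X_R=F_R$ has been offered, $R$ is solved and remains so.*

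(b) *If $A$ and $A'$ are covered at the start of a round and $R\subseteq A\cup A'$, then $R$ is solved at the end of that round.*

*Proof.* Let $Y$ be any set that competes for the slot of $F_R$. Its edges have tails in $R$, so it is disjoint from $F\setminus F_R$. Hence $(F\setminus F_R)\cup Y$ is a $k$-flow with the same values of $a_2,\dots,a_q$ as $F$. It follows that $a_1(Y)\ge a_1(F_R)$, with equality only for $Y=F_R$. This proves (a).

For (b), let $R'$ and $R''$ be solved regions covering $A$ and $A'$. The round offers $X=F_{R'}\cup F_{R''}$, and $X_R=F_R$. ∎

For $f:V\to\mathbb R$, an edge $e=(u,v)$ and $Y\subseteq E$, write
$$\partial_e f=f(v)-f(u),\qquad \operatorname{rise}_Y(f)=\sum_{e\in Y}[\partial_e f]_+ ,$$
where $[x]_+=\max(x,0)$. We abbreviate $\{v\in V:f(v)\le\theta\}$ to $\{f\le\theta\}$.

**Lemma 5.** (a) *Every interval of length $r>0$ contains a number $\theta$ such that at most $\operatorname{rise}_Y(f)/r$ edges of $Y$ leave $\{f\le\theta\}$.*

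(b) *Let $\varphi$ be a union of $\nu$ edge-disjoint paths. Let $f=\min(r,\operatorname{dist}(S,\cdot))$, with distances in $G_\varphi$ for lengths $\lambda\ge0$. Then $\partial_ef\le\lambda(e)$ for $e\notin\varphi$. Also $f$ is nondecreasing along each of the paths, and $\operatorname{rise}_\varphi(f)\le r\nu$.*

*Proof.* An edge $e$ leaves $\{f\le\theta\}$ for a set of $\theta$ of measure $[\partial_ef]_+$, so (a) follows by averaging. The first two claims of (b) are the triangle inequality in $G_\varphi$. The third follows because $f$ takes values in $[0,r]$. ∎

### 3.1 Sweeping the Optimal Solution

At a scale $\Delta$, the *$i$-mass* of an edge is $\mu_i(e)=\min(1,a_i(e)/\Delta_i)$.

**Definition 6.** *A* soft cut *at scale $\Delta$ is a function $y:V\to[0,5]$ with*
$$\sum_{e\in E}[\partial_ey-\ell_\Delta(e)]_+\le5k,\tag{3}$$
$$\operatorname{rise}_F(y)\le(20q^2+5)k.\tag{4}$$
*An* $i$-sweep of width $W$ *at scale $\Delta$ is a sequence of soft cuts $y_0,\dots,y_T$ with $y_0\equiv5$, $y_T\equiv0$ and $T\le m+2$ that has the following property. For each $\tau=1,\dots,T$, the edges of $F$ with both ends in the* window
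$$\{y_{\tau-1}>0\}\cap\{y_\tau<5\}$$
*have total $i$-mass at most $W$.*

**Lemma 7.** *At every scale there is an index $i$ for which an $i$-sweep of width $21qk$ exists.*

*Proof.* We place weights on $F$ so that one criterion admits no further cheap shortcut. We then move $k$ tokens along a shortest $k$-flow.

*Choosing the weights.* Consider the tuples $w=(w_1,\dots,w_q)$ of real functions on $F$ with $0\le w_i\le\mu_i$ and $w_i(F)\le20qk$ for every $i$. Define
$$\lambda_w(e)=\begin{cases}\sum_i w_i(e)&e\in F,\\ \ell_\Delta(e)&e\notin F.\end{cases}$$
Then $\lambda_w\le\ell_\Delta$. Let $\operatorname{val}(w)$ be the least $\lambda_w$-length of a $k$-flow.

For any $k$-flow $X$, (2) gives an index $i$ with $a_i(X\setminus F)\ge a_i(F\setminus X)$. For this index,
$$\lambda_w(X)\ge \frac{a_i(X\setminus F)}{\Delta_i}+w_i(X\cap F)\ge w_i(F\setminus X)+w_i(X\cap F)=w_i(F).$$
Consequently
$$\operatorname{val}(w)\ge\min_i w_i(F).\tag{5}$$

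Choose $w$ to maximize the continuous function $\sum_iw_i(F)-2q\operatorname{val}(w)$ over this compact set of tuples. The function vanishes at $w=0$, so the maximizer has $\operatorname{val}(w)\le10qk$. By (5) we can fix an index $i$ with $w_i(F)\le10qk$.

Put $\sigma=\mu_i-w_i$ on $F$ and $\sigma=0$ elsewhere, so that $0\le\sigma\le1$. The maximality of $w$ implies:

$(*)$ If $0\le\delta\le\sigma$ and $\delta(E)\le10qk$, then adding $\delta$ to $w_i$ increases val by at least $\delta(E)/(2q)$.

Let $H$ be a $k$-flow of least $\lambda_w$-length that is a union of edge-disjoint simple $st$-paths $Q_1,\dots,Q_k$. Applying $(*)$ to a single edge shows that $\sigma$ vanishes outside $H$. In the rest of this proof, distances are taken in $G_H$ with lengths $\lambda_w$.

**Claim.** *Take $r\ge1$ subpaths of distinct paths $Q_j$, each of $\sigma$-weight at least $10q$. No closed walk in $G_H$ of length less than $5r$ contains the reversals of all of them.*

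Suppose such a walk exists. Choose $0\le\delta\le\sigma$, supported on the subpaths, with total $10q$ on each. Then $\delta(E)=10qr\le10qk$, and the walk has length less than $\delta(E)/(2q)$.

Decompose the walk into simple cycles. For a cycle $O$, let $\delta_O$ be the restriction of $\delta$ to the edges whose reversals lie on $O$. Since $\sum_O\delta_O(E)\ge\delta(E)$, some cycle $O$ has length less than $\delta_O(E)/(2q)$.

Augmenting $H$ along $O$ gives a $k$-flow that avoids the support of $\delta_O$. Its $\lambda_w$-length exceeds that of $H$ by at most the length of $O$. So adding $\delta_O$ to $w_i$ increases val by less than $\delta_O(E)/(2q)$. This contradicts $(*)$ and proves the claim.

*Moving the tokens.* A *position* is a tuple $x=(x_1,\dots,x_k)$ with $x_j$ a vertex of $Q_j$. Put
$$y_x=\min\bigl(5,\operatorname{dist}(\{x_1,\dots,x_k\},\cdot)\bigr).$$
By Lemma 5(b), $y_x$ is nondecreasing along each $Q_j$ and vanishes on $Q_j[s,x_j]$. The same lemma gives (3) and (4), because $\lambda_w\le\ell_\Delta$ and $\lambda_w(F)\le20q^2k$. Thus $y_x$ is a soft cut.

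Call $x$ *safe* if, for every $j$ and every vertex $v$ of $Q_j[x_j,t]$ with $y_x(v)<5$,
$$\sigma(Q_j[x_j,v])\le10q+1.$$
The position $(s,\dots,s)$ is safe, by the claim with $r=1$.

Let $x$ be safe and suppose $I=\{j:x_j\ne t\}$ is nonempty. For $j\in I$, let $u_j$ be the successor of $x_j$ on $Q_j$. We show that replacing some $x_j$ by $u_j$ gives a safe position.

Suppose not. Fix $j\in I$ and let $x'$ be the position after this replacement. Since $\operatorname{dist}(u_j,x_j)=0$, we have $y_{x'}=\min(y_x,\operatorname{dist}(u_j,\cdot))$. As $x'$ is unsafe, there are an index $\pi(j)$ and a vertex $v_j$ of $Q_{\pi(j)}$ after $x'_{\pi(j)}$ with
$$y_{x'}(v_j)<5,\qquad \sigma\bigl(Q_{\pi(j)}[x'_{\pi(j)},v_j]\bigr)>10q+1.$$
In particular $\pi(j)\in I$. The safety of $x$ forces $y_x(v_j)=5$. Using also that a single edge has $\sigma$-weight at most 1, we obtain
$$\operatorname{dist}(u_j,v_j)<5,\qquad \sigma\bigl(Q_{\pi(j)}[u_{\pi(j)},v_j]\bigr)>10q.$$

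The map $\pi:I\to I$ has a cycle, say of length $r\ge1$. For each $j$ on it, go from $u_j$ to $v_j$ by a shortest path and then backwards along $Q_{\pi(j)}$ to $u_{\pi(j)}$. The resulting closed walk contradicts the claim.

*The sweep.* We thus get $|H|+1$ safe positions leading from $(s,\dots,s)$ to $(t,\dots,t)$, with one token moving along one edge at each step. Let $y_1,\dots,y_{T-1}$ be their soft cuts, and add $y_0\equiv5$ and $y_T\equiv0$. Then $T\le m+2$.

Consider an edge of $Q_j$ with both ends in window $\tau<T$. It lies after token $j$ in the $\tau$-th position. This is clear for $\tau=1$. For $\tau>1$, its tail has $y_{\tau-1}>0$, so the tail lies strictly after the token's previous location. Its head has $y_\tau<5$. By safety, all such edges of $Q_j$ together have $\sigma$-weight at most $10q+1$. Window $T$ contains no vertex of $H$.

On $F$ we have $\mu_i=\sigma+w_i$, and $\sigma$ vanishes outside $H$. So the edges of $F$ within any window have $i$-mass at most $(10q+1)k+10qk\le21qk$. ∎

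### 3.2 Replacing Soft Cuts by Balls

Let $Z$ be a family of edge-disjoint paths, where single vertices are allowed as paths. Call a ball *$Z$-light* if at most $4\rho$ edges of $Z$ have exactly one end in it.

**Lemma 8.** *Let $Z$ consist of at most $\rho$ edge-disjoint paths, each of $\ell_\Delta$-length at most $1/8$. Let $y$ be a soft cut at scale $\Delta$, let $f$ be $y$ or $5-y$, and let $\alpha\in\mathbb R$. Then there is a $Z$-light ball $U$ with*
$$V(Z)\cap\{f\le\alpha\}\ \subseteq\ U\ \subseteq\ \{f<\alpha+1\}.$$

*Proof.* Of the two conditions on a soft cut we use only (3). The function $5-y$ satisfies (3) in the reverse of $G$, so it is enough to treat $f=y$. Write $\ell=\ell_\Delta$.

By (3), $\operatorname{rise}_Z(y)\le\rho/8+5k$. Lemma 5(a) gives $\alpha'\in[\alpha,\alpha+\frac12)$ such that at most $\rho/4+10k$ edges of $Z$ leave $\{y\le\alpha'\}$. Put
$$A=V(Z)\cap\{y\le\alpha'\},\qquad \Omega=\{y\ge\alpha+1\}.$$
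The paths of $Z$ have at most $\rho+\rho/4+10k\le K$ maximal subpaths inside $A$. Let $S$ be the set of their first vertices.

Call $\varphi\subseteq E$ *admissible* if its divergence is nonnegative on $A$, nonpositive on $\Omega$ and zero elsewhere. Its *value* $\nu$ is its total divergence on $A$. Choose an admissible $\varphi$ maximizing $\nu/4-\ell(\varphi)$. The empty set is admissible, so $\ell(\varphi)\le\nu/4$.

Lengths are positive, so $\varphi$ has no cycle and is a union of $\nu$ edge-disjoint paths from $A$ to $\Omega$. No edge of $\varphi$ has its head in $A$, since otherwise we could delete an initial part of its path without changing the value. The function $y$ increases by at least $1/2$ from the start to the end of each path. By (3),
$$\nu/2\le\sum_{e\in\varphi}\partial_ey\le\ell(\varphi)+5k\le\nu/4+5k,$$
and hence $\nu\le20k$.

Thus $b=\operatorname{div}\varphi$ has $\|b\|_1\le40k\le K$. The set $\varphi(\Delta,b)$ is also a maximizer, and the properties above hold for every maximizer. We may therefore assume $\varphi=\varphi(\Delta,b)$.

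Let $g=\min(\frac14,\operatorname{dist}(S,\cdot))$ in $G_\varphi$. The subpaths of $Z$ inside $A$ use no edge of $\varphi$, so $g\le\frac18$ on $A$. Also $g=\frac14$ on $\Omega$. Otherwise, augmenting along a shortest simple path from $S$ to $\Omega$ would raise the value by 1 and the length by less than $\frac14$.

By Lemma 5(b), $\operatorname{rise}_Z(g)\le\rho/8+\nu/4\le\rho/8+5k$. Choose $\theta\in[\frac18,\frac14)$ such that at most $\rho+40k$ edges of $Z$ leave $U=\{g\le\theta\}$. Then $U$ is a ball that contains $A$ and misses $\Omega$. A path enters $U$ at most once more than it leaves $U$. So at most $2(\rho+40k)+\rho\le4\rho$ edges of $Z$ have exactly one end in $U$. ∎

### 3.3 From Fine Scales to Coarse Scales

We define *stages* $0,1,\dots,J$. Each stage consists of a scale together with, for *every* $i$, an $i$-sweep of width $42qk$ at that scale.

Stage 0 has the scale $(2^h,\dots,2^h)$. Each of its sweeps consists of $y_0\equiv5$ and $y_1\equiv0$, which is valid because $\mu_i(E)\le1$.

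If some coordinate of the current scale equals 1, the current stage is the last. Otherwise apply Lemma 7 at this scale, replace the $i$-th sweep by the sweep it provides, and halve $\Delta_i$. Lengths only increase, so all soft cuts remain soft cuts. The $i$-masses at most double, and the other masses are unchanged. We therefore obtain a valid next stage. Clearly $J\le qh$, and lengths at most double from one stage to the next.

Consider a stage with scale $\Delta$ and sweeps $y^i_0,\dots,y^i_{T_i}$. Choose a window $\tau_i\in\{1,\dots,T_i\}$ of each sweep, and put
$$z=\max_{1\le i\le q}\ \max\bigl(y^i_{\tau_i},\ 5-y^i_{\tau_i-1}\bigr).\tag{6}$$
Then $\{z<5\}$ is the intersection of the chosen windows. We call $C=V(F)\cap\{z\le3\}$ a *cell* of the stage.

**Lemma 9.** *For every cell, with $z$ as in (6), there is a family $Z$ of at most $\rho$ edge-disjoint subpaths of $P_1,\dots,P_k$ such that:*

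(a) *every member of $Z$ has $\ell_\Delta$-length at most $1/16$;*

(b) *for each $j$, every vertex $v$ of $P_j$ with $z(v)<4$ lies on a member of $Z$ taken from $P_j$;*

(c) *if $R\subseteq\{z<4\}$ is an intersection of at most $4q$ sets, each a $Z$-light ball or the complement of one, then $R$ is a narrow region.*

*Proof.* On an $st$-path, the total decrease of a soft cut exceeds its total increase by at most 5. So (4) gives $\operatorname{rise}_F(5-y)\le(20q^2+10)k$ for every soft cut $y$. The rise of a maximum is at most the sum of the rises, whence
$$\operatorname{rise}_F(z)\le q(40q^2+15)k.$$

A *run* is a maximal subpath of some $P_j$ inside $\{z<5\}$ that contains a vertex with $z<4$. At most $k$ runs end at $t$. Any other run, together with the next edge of its path, contributes more than 1 to $\operatorname{rise}_F(z)$, and these edge sets are disjoint. Hence there are at most $56q^3k$ runs.

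Edges of runs have both ends in all the chosen windows. Therefore
$$\sum_{e\text{ in a run}}\min(1,\ell_\Delta(e))\le\sum_{i=1}^q\ \sum_{e\text{ in a run}}\mu_i(e)\le42q^2k.$$
Traverse each run, and delete an edge whenever it would make the current piece longer than $1/16$. A deleted edge and the piece before it contribute more than $1/16$ to the sum on the left. So at most $672q^2k$ edges are deleted. The remaining pieces, including single vertices, form a family $Z$ of at most $\rho$ paths that satisfies (a) and (b).

For (c), consider an edge of $P_j$ that leaves $R$. By (b), it either directly follows a member of $Z$ on $P_j$ or belongs to one. There are at most $\rho$ edges of the first kind in all. An edge of the second kind has exactly one end in one of the balls, so there are at most $16q\rho$ of those.

Each maximal subpath of $P_j$ formed by edges of $F_R$ ends at $t$ or with an edge leaving $R$. Hence
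$$\|\operatorname{div}F_R\|_1\le2(k+\rho+16q\rho)\le K.\qquad ∎$$

*Proof of Lemma 2.* We show by downward induction on $p$ that every cell of stage $p$ is covered after $(J-p)q(m+2)$ rounds.

Fix a cell $C$ of stage $p$, with its function $z$ and the family $Z$ of Lemma 9. Apply Lemma 8 with $\alpha=3$ to each of the $2q$ functions in (6), and let $R$ be the intersection of the resulting balls. Since $C\subseteq V(Z)$ by Lemma 9(b), we have
$$C\subseteq R\subseteq\{z<4\},\qquad R\cap V(F)\subseteq V(Z).\tag{7}$$
The region $R$ is narrow by Lemma 9(c). It is enough to cover $R$.

Suppose $p=J$. Some $\Delta_i$ equals 1, so every edge has length at least 1 and every member of $Z$ is a single vertex. By Lemma 9(b), $|F_R|\le\rho\le K$. Thus $F_R$ is offered in Step 2, and $R$ is solved by Lemma 4(a).

Now let $p<J$. We count rounds from the moment when all cells of stage $p+1$ are covered. From here on, $y^i_0,\dots,y^i_{T_i}$ denote the sweeps of stage $p+1$. At that stage's scale, the members of $Z$ have length at most $1/8$. Lemma 8 with $\alpha=2$ gives $Z$-light balls $U^i_\tau$ with
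$$V(Z)\cap\{y^i_\tau\le2\}\ \subseteq\ U^i_\tau\ \subseteq\ \{y^i_\tau<3\}.\tag{8}$$
In particular, $U^i_0=\emptyset$ and $V(Z)\subseteq U^i_{T_i}$. For $0\le r\le q$ and $1\le\tau_i\le T_i$, define
$$R(\tau_1,\dots,\tau_r)=R\cap\bigcap_{i=1}^r\bigl(U^i_{\tau_i}\setminus U^i_{\tau_i-1}\bigr).$$
We prove, by downward induction on $r$, that all these sets are covered within $(q-r)(m+2)$ rounds.

For $r=q$, let $v$ be a vertex of $F$ in $R(\tau_1,\dots,\tau_q)$. By (7), $v\in V(Z)$. Then (8) gives $y^i_{\tau_i}(v)<3$ and $y^i_{\tau_i-1}(v)>2$ for all $i$. So $v$ lies in the cell of stage $p+1$ indexed by $(\tau_1,\dots,\tau_q)$, which is already covered.

Assume the statement for some $r\ge1$, and put $R'=R(\tau_1,\dots,\tau_{r-1})$. For $\tau=1,\dots,T_r$ we have
$$R'\cap U^r_\tau\ \subseteq\ (R'\cap U^r_{\tau-1})\ \cup\ R(\tau_1,\dots,\tau_{r-1},\tau).$$
The left side lies in $\{z<4\}$. It is an intersection of $2q+2(r-1)+1\le4q$ sets, each a $Z$-light ball or the complement of one. By Lemma 9(c), it is a narrow region.

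The set $R'\cap U^r_0$ is empty and hence covered. By Lemma 4(b), each further round covers the next set $R'\cap U^r_\tau$. After at most $m+2$ rounds, $R'\cap U^r_{T_r}$ is covered. By (7), this set has the same vertices of $F$ as $R'$, so $R'$ is covered too. The same rounds serve all choices of $C$ and $\tau_1,\dots,\tau_{r-1}$.

The case $r=0$ shows that $R$ is covered within $q(m+2)$ rounds, which completes the induction on $p$. The only cell of stage 0 is $V(F)$. It is covered after $Jq(m+2)\le q^2h(m+2)$ rounds, and Lemma 2 follows. ∎

## 4 A $(1,1+\epsilon)$-Approximation Algorithm for the $k$RSP Problem

We now apply the rounding that is standard for a single restricted path [9,10]. After clearing denominators, costs and delays are integers. We make the delay the objective of (1), so that it is never rounded, and impose a budget on the rounded cost.

---

**Algorithm 2.** An approximation scheme for $k$RSP.

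**Input:** An instance of $k$RSP and a rational $\epsilon\in(0,1]$.
**Output:** $k$ edge-disjoint $st$-paths, or "infeasible".

1. **For** each $\gamma\in\{c(e):e\in E\}$ **do**
   - (a) Keep only the edges of cost at most $\gamma$. Put $\hat c(e)=\lfloor m\,c(e)/(\epsilon\gamma)\rfloor$ if $\gamma>0$, and $\hat c(e)=0$ otherwise.
   - (b) Find the least integer $B\in[0,m^2/\epsilon]$ for which some $k$-flow $X$ has $\hat c(X)\le B$ and $d(X)\le D$. Use binary search and Theorem 3 with $a_1=d$ and $a_2=\hat c$.
   - (c) If such a $B$ exists, record the corresponding $X$.
2. If nothing was recorded, return "infeasible". Otherwise return $k$ edge-disjoint $st$-paths contained in a recorded flow of least cost.

---

**Theorem 10.** *For $k$RSP on directed graphs and $0<\epsilon\le1$, there are deterministic algorithms that compute, on every feasible instance,*

(a) *a solution of delay at most $D$ and cost at most $(1+\epsilon)\mathrm{OPT}$, in time $N^{O(k)}\epsilon^{-2}L^{O(1)}$;*

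(b) *a solution of delay at most $(1+\epsilon)D$ and cost at most $\mathrm{OPT}$, in the same time;*

(c) *an optimal solution in time $N^{O(k)}(D+1)^2L^{O(1)}$, provided that the delays and $D$ are integers.*

*The hidden constants are absolute.*

*Proof.* Part (c) is Theorem 3 with $q=2$, $a_1=c$, $a_2=d$ and $B_2=D$.

For (a), every flow recorded by Algorithm 2 obeys the delay bound. Let $X^*$ be an optimal solution, and consider the iteration in which $\gamma$ is its largest edge cost. Then $\gamma\le\mathrm{OPT}$ and $\hat c(X^*)\le m^2/\epsilon$. So a flow $X$ with $\hat c(X)\le\hat c(X^*)$ is recorded. If $\gamma=0$, then $c(X)=0$. Otherwise
$$c(X)\le\frac{\epsilon\gamma}{m}\bigl(\hat c(X)+m\bigr)\le c(X^*)+\epsilon\gamma\le(1+\epsilon)\mathrm{OPT}.$$
Theorem 3 is used $L^{O(1)}$ times, always with a budget of at most $m^2/\epsilon$. This gives the time bound.

For (b), use (c) if $D=0$. Otherwise apply Theorem 3 with $a_1=c$, $a_2(e)=\lfloor m\,d(e)/(\epsilon D)\rfloor$ and $B_2=\lfloor m/\epsilon\rfloor$. The flow $X^*$ respects this budget, so the output has cost at most OPT. Its delay is at most $\frac{\epsilon D}{m}(B_2+m)\le(1+\epsilon)D$. ∎

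The theorem extends to internally vertex-disjoint paths by splitting each vertex other than $s$ and $t$ into an edge of zero cost and delay. It extends to undirected graphs by replacing each edge with two opposite copies and deleting both whenever the output flow uses both.

Removing the dependence of the exponent on $k$ would have a notable consequence, of the kind observed for budgeted matching in [2]. Take a bipartite graph with $k$ vertices on each side, red and blue edges, and nonnegative integer weights $\omega$ given in binary. We ask whether some perfect matching has exactly $r$ red edges and weight at most $\theta$.

Direct the edges from left to right, and attach $s$ and $t$ to the two sides by edges of zero cost and delay. Let $M$ exceed both $\theta$ and the total weight. Give a red edge cost 1 and delay $\omega(e)$, and a blue edge cost 0 and delay $M+\omega(e)$. Put $D=M(k-r)+\theta$.

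A perfect matching obeys the delay bound exactly when it has more than $r$ red edges, or has $r$ red edges and weight at most $\theta$. So the answer is yes exactly when $\mathrm{OPT}=r$, and a $(1,1+\frac1{k+1})$-approximation decides this. An FPTAS with $k$ in the input would therefore solve minimum-weight exact bipartite matching with binary weights in polynomial time. We know of no such algorithm, even a randomized one.

## 5 Conclusion

We have given a deterministic $(1+\epsilon)$-approximation for $k$RSP that never exceeds the delay bound and runs in $N^{O(k)}\epsilon^{-2}L^{O(1)}$ time on every directed graph. For fixed $k$, this replaces the bifactor guarantees of [7,8] by $(1,1+\epsilon)$, and it lowers the exponent of the scheme in [14] from $O(k^4)$ to $O(k)$. The constant in our exponent is large, so the result is a theoretical one. We leave open whether a running time of $f(k)\,(L/\epsilon)^{O(1)}$ is possible, even on acyclic graphs.
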